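# U-Shapes and Iterative Learning from General Positive Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Case and Moelius proved that U-shapes are unnecessary for an iterative learner that is fed the elements of a language $L$. We extend their theorem to learners that are fed the elements of $\Theta(L)$, for an enumeration operator $\Theta$, and must still find a grammar for $L$. U-shapes are unnecessary whenever the family of finite sets $F$ with $\Theta(F)$ infinite is recursively enumerable (r.e.). For classes of infinite languages, no condition on $\Theta$ is needed.

The theorem of Case and Moelius and the corresponding theorem of Baliga *et al.* for explanatory learning are both instances of this result. New instances include iterative learning with an unbounded counter, and infinitely many pairwise incomparable models between the iterative and explanatory ones. The result becomes false if "r.e." is replaced by "co-r.e.". When the evidence consists of finite samples, we also make the learner decisive, cautious, and weakly monotonic, which extends a theorem of Jain, Kötzing, Ma, and Stephan.

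## 1 Introduction

### 1.1 U-Shapes

A learner exhibits a *U-shape* if it holds a correct conjecture, gives it up for an incorrect one, and later becomes correct again. In Gold's setting [Gol67], a learner reads a listing, or *text*, of a language and outputs grammars. Whether forbidding U-shapes costs learning power depends on the model. It costs nothing for *explanatory* (**Ex**) learners, which remember their whole input and must converge to one correct grammar [BCM+08]. It does cost power when only semantic convergence is required [FJO94].

### 1.2 Iterative Learning

An *iterative* (**It**) learner [Wie76] computes its next conjecture from its current conjecture and the current datum alone. Case and Moelius [CM08, Theorem 2] showed that such learners can do without U-shapes, i.e., that $\mathbf{It}=\mathbf{NUIt}$.

Jain, Kötzing, Ma, and Stephan [JKMS16] strengthened the conclusion: iterative learners can be made decisive, cautious, and weakly monotonic. Kötzing and Seidel [KS20] carried these results over to an equally powerful model with finitely many memory changes. On the other hand, one cannot forbid all *syntactic* changes after the first correct conjecture [CK10].

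Case and Moelius also suggested that an unbounded resource, such as a step counter, should make U-shapes easier to avoid. Kötzing [Köt14] later studied weaker counters, including one that merely supplies an unbounded sequence of numbers.

### 1.3 Other Forms of Positive Evidence

An element of $L$ is only one kind of positive evidence about $L$. A learner might see several examples together, or the surface form of a hidden structure, or the tick of a clock. In each case a datum is available because some finite set is included in $L$. The effective rules of this form are the *enumeration operators* [Rog67]. They have been used to transform texts in the study of reductions between learning problems [JS96].

We let an iterative learner read a text for $\Theta(L)$, and we judge its conjectures against $L$. Here are some examples, in which $D_x$ is the finite set with canonical index $x$.

| Evidence | Operator |
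|---|---|
| ordinary text | $\Theta_{\rm id}(L)=L$ |
| text and a clock | $\Theta_{\rm clk}(L)=\{2x:x\in L\}\cup\{2n+1:n\in\mathbb N\}$ |
| text with replay of a decidable set $Y$ | $\Theta_Y(L)=\{\langle x,n\rangle:x\in L\wedge(n=0\vee x\in Y)\}$ |
| samples from a decidable family $\mathcal D$ | $\Theta_{\mathcal D}(L)=\{x:D_x\in\mathcal D\wedge D_x\subseteq L\}$ |
| images under a computable map $g$ | $\Theta_g(L)=g(L)$ |
| all samples, repeatedly | $\Theta_{\rm all}(L)=\{\langle x,n\rangle:D_x\subseteq L\}$ |

Call $\Theta$ *tame* if the family of finite sets $F$ with $\Theta(F)$ infinite is r.e. Every operator in the table is tame. We prove the following.

- **Theorem 1.** U-shapes are unnecessary for every tame operator. For an arbitrary enumeration operator, they are unnecessary if all the languages are infinite, or if all the evidence sets are infinite.
- **Theorem 2.** For $\Theta_{\mathcal D}$, where $\mathcal D$ contains all singletons, the learner can moreover be decisive, cautious, and weakly monotonic.
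- **Theorem 3.** U-shapes are necessary for some operator whose family of finite sets with infinite evidence is co-r.e.

With $\Theta_{\rm id}$, Theorem 1 is the theorem of [CM08]. With $\Theta_{\rm all}$, it gives that of [BCM+08]. With $\Theta_{\rm clk}$, it removes U-shapes from iterative learning with an unbounded counter. The exact step counter of [CM08] is a stronger resource, and we make no claim about it. Theorem 2 gives the result of [JKMS16] when $\mathcal D$ consists of the singletons.

### 1.4 Organization

Section 2 fixes definitions and relates the new models to known ones. Sections 3, 4, and 5 prove Theorems 1, 2, and 3, respectively.

## 2 Notation and Preliminaries

We follow [Rog67] for computability theory. Fix an acceptable numbering $\varphi$, a Blum complexity measure $\Phi$ for it, and a pairing function $\langle\cdot,\cdot\rangle$. Let $W_p=\mathrm{dom}(\varphi_p)$. Finite sets are given by canonical indices.

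The letters $\beta,\gamma,\rho,\sigma,\tau$ denote finite sequences of numbers and pauses ($\#$). We write $\lambda$ for the empty sequence, $\diamond$ for concatenation, and $\rho\subseteq\sigma$ when $\rho$ is a prefix of $\sigma$. The set of numbers in $\sigma$ is $\mathrm{content}(\sigma)$, and $\max\sigma$ is its maximum, or $-1$ if it is empty. We say that $\sigma$ is *over* $X$ if $\mathrm{content}(\sigma)\subseteq X$. A *text* for $X$ is an infinite sequence $T$ with content $X$, and $T[t]$ is its prefix of length $t$.

An *iterative learner* $\mathbf M$ consists of an initial conjecture in $\mathbb N\cup\{?\}$ and a partial computable update function $\mathbf M(p,x)$. Its conjecture after reading $\sigma$ is written $\mathbf M(\sigma)$. By padding, a conjecture can carry any finite information.

An *enumeration operator* $\Theta$ is given by an r.e. set of pairs $(x,F)$ with $F$ finite. The set $\Theta(L)$ consists of those $x$ that are paired with some $F\subseteq L$. Thus $\Theta$ is monotone, and $\Theta(W_p)$ is r.e. uniformly in $p$. We call $\Theta(L)$ the *evidence* for $L$.

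**Definition 1**

(a) An iterative learner $\mathbf M$ *identifies $L$ from $\Theta$* if, for every text $T$ for $\Theta(L)$, all $\mathbf M(T[t])$ are defined and converge to some $p$ with $W_p=L$.

(b) $\mathbf{It}[\Theta]$ is the collection of classes $\mathcal L$ such that one iterative learner identifies every $L\in\mathcal L$ from $\Theta$.

**Definition 2** Let $\mathbf M$ identify $L$ from $\Theta$, and let $T$ be a text for $\Theta(L)$. Put $H_t=W_{\mathbf M(T[t])}$, disregarding times at which the conjecture is $?$. On $T$, the learner

(a) exhibits a *U-shape* if $H_i=L\ne H_j$ and $H_k=L$ for some $i<j<k$;

(b) is *decisive* if $H_i=H_k$ implies $H_i=H_j$, for all $i<j<k$;

(c) is *cautious* if there are no $i<j$ with $H_j\subsetneq H_i$;

(d) is *weakly monotonic* if $\mathrm{content}(T[j])\subseteq\Theta(H_i)$ implies $H_i\subseteq H_j$, for all $i<j$.

$\mathbf{NUIt}[\Theta]$ is defined like $\mathbf{It}[\Theta]$, except that the learner may not exhibit a U-shape for any $L\in\mathcal L$. The collection $\mathbf{NUEx}$ is obtained from $\mathbf{Ex}$ in the same way.

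If $\mathbf M$ identifies $L$ from $\Theta$, then there is a *locking sequence* [BB75]: a $\sigma$ over $\Theta(L)$ such that $\mathbf M(\sigma\diamond\gamma)=\mathbf M(\sigma)$ for every $\gamma$ over $\Theta(L)$. Otherwise one could build a text for $\Theta(L)$ with infinitely many mind changes. For such a $\sigma$, we have $W_{\mathbf M(\sigma)}=L$.

The next three propositions locate the models $\mathbf{It}[\Theta]$ among the familiar ones.

**Proposition 1** For every $\Theta$, $\mathbf{It}[\Theta]\subseteq\mathbf{Ex}$ and $\mathbf{NUIt}[\Theta]\subseteq\mathbf{NUEx}$. Moreover, $\mathbf{It}[\Theta_{\rm all}]=\mathbf{Ex}$.

*Proof.* From a text $T$ for $L$, build a text for $\Theta(L)$ in blocks. Block $t$ contains a pause and every $x$ for which a pair $(x,F)$ with $F\subseteq\mathrm{content}(T[t])$ is enumerated within $t$ steps. An explanatory learner can output the conjecture that the iterative learner holds after block $t$. Its conjectures form a subsequence of those of the iterative learner, which proves both inclusions.

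Now let $\mathbf M$ be an explanatory learner, which we may take to be total [JORS99]. An iterative learner keeps a pair $(\rho,k)$, initially $(\lambda,0)$, and conjectures a padded index for $W_{\mathbf M(\rho)}$, where $W_?=\emptyset$. It ignores pauses. On $\langle x,n\rangle$ it does two things.

1. If some $\gamma$ over $D_x$ of length at most $n$ has $\mathbf M(\rho\diamond\gamma)\neq\mathbf M(\rho)$, it replaces $(\rho,k)$ by $(\rho\diamond\gamma,k+1)$ for the first such $\gamma$.
2. It appends to $\rho$ those elements of $D_x\cap\{0,\dots,k\}$ that are not yet in $\rho$.

Suppose that $\mathbf M$ learns $L$ and that the input is a text for $\Theta_{\rm all}(L)$. Every finite subset of $L$ is presented arbitrarily late and with arbitrarily large $n$. If $k$ were unbounded, the sequences $\rho$ would therefore build a text for $L$ on which $\mathbf M$ changes its mind infinitely often. So $k$ settles, and then so does $\rho$. Every $\gamma$ over $L$ is tested afterwards, so $\mathbf M(\rho\diamond\gamma)=\mathbf M(\rho)$ for all of them. Hence $W_{\mathbf M(\rho)}=L$. □ (*Proposition 1*)

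An iterative learner *with an unbounded counter* [Köt14] receives the pair $(T(t),c(t))$ at step $t$. It must succeed for every text $T$ for $L$ and every $c:\mathbb N\to\mathbb N$ with infinite range.

**Proposition 2** A class is learnable with an unbounded counter iff it belongs to $\mathbf{It}[\Theta_{\rm clk}]$. It is so learnable without U-shapes iff it belongs to $\mathbf{NUIt}[\Theta_{\rm clk}]$.

*Proof.* To simulate a counter learner, translate $2x$, $2n+1$, and $\#$ into $(x,0)$, $(\#,n)$, and $(\#,0)$, respectively. To simulate a learner for $\Theta_{\rm clk}$, translate $(x,n)$ into the block $2x,1,3,\dots,2n+1$, with $\#$ in place of $2x$ if $x=\#$. Each translation takes legal inputs for $L$ to legal inputs for $L$. The simulating learner's conjectures form a subsequence of the simulated learner's. □ (*Proposition 2*)

**Proposition 3** If $Y$ and $Y'$ are disjoint, infinite, and decidable, then $\mathbf{It}[\Theta_Y]$ and $\mathbf{It}[\Theta_{Y'}]$ are incomparable. Both lie strictly between $\mathbf{It}$ and $\mathbf{Ex}$.

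*Proof.* We use a variant of an example from [KS95]. Fix $y_0\in Y$. Let $\mathcal L$ consist of $Y-\{y_0\}$ and all finite subsets of $Y$ that contain $y_0$.

From $\Theta_Y$, conjecture $Y-\{y_0\}$ until $y_0$ appears as a first coordinate, and collect the first coordinates from then on. This succeeds because every element recurs infinitely often.

From $\Theta_{Y'}$, the evidence for $L\in\mathcal L$ is just a copy of $L$, so we identify the two. Suppose that some learner succeeds. Take a locking sequence $\sigma$ for $Y-\{y_0\}$, and take $y\in Y-\{y_0\}$ outside $\mathrm{content}(\sigma)$. The learner has the same limit on $\sigma\diamond y_0\diamond\#^\infty$ and on $\sigma\diamond y\diamond y_0\diamond\#^\infty$, a contradiction.

Incomparability follows by symmetry. Both models include $\mathbf{It}$, by projection to first coordinates, and both are included in $\mathbf{Ex}$. Incomparability makes these inclusions strict. □ (*Proposition 3*)

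## 3 It[Θ] = NUIt[Θ] for Tame Θ

There are two known ways to keep a conjecture that may later be abandoned from being correct. Case and Moelius *halt* its enumeration, leaving a finite set. The proofs for explanatory learning *spoil* it, by enlarging it to a set outside the class [BCM+08, CK10].

Neither suffices here. A finite language may have infinite evidence, and then a halted conjecture can be correct by accident. When the evidence is finite, an iterative learner may never notice that its conjecture has been spoiled. Our construction uses both devices, and tameness lets each conjecture choose between them.

The simulation underneath is adapted from [CM08]. In particular, Lemma 1 is a version of their Lemma 1. The treatment of pauses and the use of large data as time bounds also come from their proofs.

Throughout this section, fix $\Theta$, a class $\mathcal L$, and an iterative learner $\mathbf M$ that identifies every member of $\mathcal L$ from $\Theta$. We may assume the following.

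$$\text{If }\mathbf M\text{ converges to }p\text{ on a text for }\Theta(L),\ L\in\mathcal L,\text{ then }\mathbf M(p,\#)=p.\tag{1}$$

To arrange this, replace the update function by $(p,x)\mapsto\mathbf M(\mathbf M(p,x),\#)$. On $T$, the new learner simulates the old one on $T(0),\#,T(1),\#,\dots$.

**Definition 3** For each $\beta$, define the following sets.

(a) $B(\beta)=\{x\in\mathbb N:\mathbf M(\beta\diamond x){\downarrow}\neq\mathbf M(\beta)\}$.

(b) $R(\beta)=\big(\bigcap_{\rho\subseteq\beta}B(\rho)\big)-\mathrm{content}(\beta)$.

(c) $V(\beta)=W_{\mathbf M(\beta\diamond\#^k)}$, where $k$ is least with $\mathbf M(\beta\diamond\#^{k+1}){\downarrow}=\mathbf M(\beta\diamond\#^k)$. If there is no such $k$, or the value is $?$, then $V(\beta)=\emptyset$.

(d) $U(\beta)=\Theta(V(\beta))$.

Call $\beta$ *exposed* if $U(\beta)$ contains an element of $R(\beta)$, or an element of $B(\beta)$ greater than $\max\beta$.

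Thus $V(\beta)$ is the language that $\mathbf M$ proposes, and $U(\beta)$ is the evidence that it predicts. All four sets are r.e. uniformly in $\beta$, so being exposed is an r.e. property. A superscript $s$ denotes the finite part of a set enumerated within $s$ steps.

The sets $B(\beta)$, $V(\beta)$, and $U(\beta)$ depend only on $\mathbf M(\beta)$. Also, $R(\beta)\subseteq B(\beta)$, and $R(\beta)$ can only shrink when $\beta$ is extended.

**Lemma 1** Let $L\in\mathcal L$ and $X=\Theta(L)$. Suppose that $\beta$ is over $X$ and $X\cap R(\beta)=\emptyset$.

(a) For every finite $A\subseteq X$, there is $\beta^*$ with $\mathbf M(\beta^*)=\mathbf M(\beta)$ and $\mathrm{content}(\beta^*)=\mathrm{content}(\beta)\cup A$.

(b) If $X\cap B(\beta)$ is finite, then $V(\beta)=L$.

*Proof.* (a) $\mathbf M$ is defined on all sequences over $X$. So, for each $x\in A-\mathrm{content}(\beta)$, there is $\rho\subseteq\beta$ with $\mathbf M(\rho\diamond x)=\mathbf M(\rho)$. Insert $x$ directly after that prefix. These insertions do not affect later conjectures.

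(b) If $X$ is finite, apply (a) with $A=X$. Then $\beta^*\diamond\#^\infty$ is a text for $X$, so the conjectures $\mathbf M(\beta\diamond\#^k)$ converge to an index for $L$. The first of them that a pause leaves unchanged is their limit. Hence $V(\beta)=L$.

If $X$ is infinite, apply (a) with $A=X\cap B(\beta)$, and follow $\beta^*$ by a listing of $X-A$ without pauses. On this text for $X$, the learner converges to $\mathbf M(\beta)$. By (1), $V(\beta)=L$. □ (*Lemma 1*)

The case distinction in the next lemma is familiar from [Ful90, BCM+08].

**Lemma 2** There is an r.e. set $Z$ such that $F\cup Z\notin\mathcal L$ for every finite $F$.

*Proof.* If $\mathbb N\notin\mathcal L$, take $Z=\mathbb N$. Otherwise, let $\sigma$ be a locking sequence over $\Theta(\mathbb N)$, and choose a finite $Z$ with $\mathrm{content}(\sigma)\subseteq\Theta(Z)$. Suppose that $Z\subseteq L\in\mathcal L$. Then $\sigma$ extends to a text for $\Theta(L)\subseteq\Theta(\mathbb N)$, on which $\mathbf M$ converges to an index for $\mathbb N$. So $L=\mathbb N$, and no finite superset of $Z$ is in $\mathcal L$. □ (*Lemma 2*)

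We next define the states of the new learner. The languages that they conjecture are chosen afterwards.

**Definition 4** A number $x$ is a *trigger* for $\beta$ if one of the following holds.

- (T1) $x\in R(\beta)$.
- (T2) $x>\max\beta$ and $x\in B(\beta)$.
- (T3) $x>\max\beta$, and $U^x(\beta)\cap B^x(\beta)$ has an element greater than $\max\beta$.

A pause is never a trigger. A *state* is a pair $(\beta,\tau)$ with $\beta\subseteq\tau$. The initial state is $(\lambda,\lambda)$. On reading $x\in\mathbb N\cup\{\#\}$, the state $(\beta,\tau)$ becomes

$$\begin{cases}(\tau\diamond x,\ \tau\diamond x),&\text{if }x\text{ is a trigger for }\beta;\\(\beta,\ \tau\diamond x),&\text{if it is not, and }\mathbf M(\tau\diamond x)\ne\mathbf M(\tau);\\(\beta,\ \tau),&\text{otherwise.}\end{cases}\tag{2}$$

The *trigger test* computes $\mathbf M(\rho\diamond x)$ for every $\rho\subseteq\beta$, after which (T1)–(T3) can be decided. The transition (2) diverges if this test or $\mathbf M(\tau\diamond x)$ diverges. Directly from the definitions,

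$$\text{if }\beta\text{ is not exposed, then no element of }U(\beta)\text{ is a trigger for }\beta.\tag{3}$$

**Lemma 3** Let $L\in\mathcal L$, let $T$ be a text for $X=\Theta(L)$, and let $(\beta_t,\tau_t)$ be the state after $T[t]$.

(a) Every $(\beta_t,\tau_t)$ is defined. Moreover, $\beta_t\subseteq\beta_{t+1}$, $\tau_t$ is over $\mathrm{content}(T[t])$, and $\mathbf M(\tau_t)=\mathbf M(T[t])$.

(b) The states converge to some $(\beta_\infty,\tau_\infty)$.

(c) $X\cap R(\beta_\infty)=\emptyset$.

(d) If $X$ is infinite, then $V(\beta_\infty)=L$ and $\beta_\infty$ is not exposed.

*Proof.* Part (a) follows from (2) by induction, since $\mathbf M$ is only run on sequences over $X$.

(b) Let $\mathbf M(T[t])=p$ for all $t\ge t_0$, and put $B_0=B(\tau_{t_0})$. No $T(t)$ with $t\ge t_0$ lies in $B_0$, so $X\cap B_0$ is finite. From $t_0$ on, only a trigger can change the state.

Suppose that a trigger occurs at or after $t_0$. At all later times $t$ we have $\mathbf M(\beta_t)=p$. Hence $B(\beta_t)=B_0$ and, by (1), $U(\beta_t)=X$. So later data satisfy neither (T1) nor (T2). Each use of (T3) increases $\max\beta_t$, and requires an element of the finite set $X\cap B_0$ above $\max\beta_t$. There are therefore only finitely many triggers.

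(c) We show by induction that $\mathrm{content}(T[t])$ is disjoint from both $R(\tau_t)$ and $R(\beta_t)$. A number $T(t)$ is either appended to $\tau_t$ or lies outside $B(\tau_t)$. In both cases it lies outside $R(\tau_{t+1})$. As for $\beta_{t+1}$, either it equals $\tau_{t+1}$, or it equals $\beta_t$ and $T(t)$ fails (T1). This completes the induction, and (c) follows.

(d) Write $\beta=\beta_\infty$. All but finitely many elements of $X$ occur after the state has settled, and so are not triggers for $\beta$. By (T2), $X\cap B(\beta)$ is finite. By (c) and Lemma 1, $V(\beta)=L$, and so $U(\beta)=X$.

If $X\cap B(\beta)$ had an element above $\max\beta$, then every sufficiently large number would satisfy (T3). This is impossible because $X$ is infinite. Together with (c), this shows that $\beta$ is not exposed. □ (*Lemma 3*)

**Theorem 1** Let $\Theta$ be an enumeration operator and $\mathcal L\in\mathbf{It}[\Theta]$. Then $\mathcal L\in\mathbf{NUIt}[\Theta]$, provided that at least one of (a)–(c) holds.

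(a) $\Theta$ is tame.

(b) No finite language in $\mathcal L$ has infinite evidence. In particular, this holds if all languages in $\mathcal L$ are infinite.

(c) Every language in $\mathcal L$ has infinite evidence.

*Proof.* There is an r.e. family $\mathcal S$ of finite sets such that, for every $L\in\mathcal L$:

- (S1) if $\Theta(L)$ is finite, then $L$ includes no member of $\mathcal S$;
- (S2) if $L$ is finite and $\Theta(L)$ is infinite, then $L$ includes a member of $\mathcal S$.

In case (a), take the finite sets with infinite evidence. In case (b), take the empty family. In case (c), take $\{\emptyset\}$.

Call $\beta$ *spoiled* if

- $U(\beta)\cap R(\beta)\neq\emptyset$, or
- $\beta$ is exposed and $V(\beta)$ includes a member of $\mathcal S$.

This is an r.e. property, and every spoiled sequence is exposed. Call $\beta$ *unanimous* if $V(\beta\diamond\gamma)=V(\beta)$ for every $\gamma$ over $U(\beta)$. This is a $\Pi^0_2$ property.

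**Claim 1.** There are sets $H(\beta)$, r.e. uniformly in $\beta$, satisfying (i)–(iii).

(i) If $\beta$ is spoiled, then $H(\beta)\notin\mathcal L$.

(ii) If $\beta$ is not spoiled, and is unanimous or not exposed, then $H(\beta)=V(\beta)$.

(iii) In all other cases, $H(\beta)$ is a finite subset of $V(\beta)$.

*Proof of Claim.* The property "unanimous or not exposed" is $\Pi^0_2$. Write it as $(\forall i)(\exists j)Q(\beta,i,j)$ with $Q$ computable. Enumerate $V^n(\beta)$ into $H(\beta)$ as soon as a suitable $j$ has been found for every $i\le n$.

In parallel, wait to discover that $\beta$ is spoiled. If this happens, stop the first process, which has produced a finite set, and enumerate the set $Z$ of Lemma 2. The resulting set satisfies (i)–(iii). □ (*Claim 1*)

Choose a 1-1 computable $f$ with $W_{f(\beta,\tau)}=H(\beta)$. Let $\mathbf N$ follow (2) and conjecture $f(\beta,\tau)$ in state $(\beta,\tau)$. The state can be recovered from the conjecture, so $\mathbf N$ is iterative.

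Fix $L\in\mathcal L$ and a text $T$ for $X=\Theta(L)$. We use the notation of Lemma 3.

**Claim 2.** If $H(\beta_t)=L$, then $\beta_t$ is not spoiled, $L\subseteq V(\beta_t)$, $X\subseteq U(\beta_t)$, and $X\cap R(\beta_t)=\emptyset$.

*Proof of Claim.* The first two assertions follow from Claim 1. The third follows from the second, because $\Theta$ is monotone. The fourth follows from the first and third. □ (*Claim 2*)

**Claim 3.** If $X$ is finite and $X\cap R(\beta_t)=\emptyset$, then $H(\beta_t)=L$.

*Proof of Claim.* By Lemma 1, $V(\beta_t\diamond\gamma)=L$ for every $\gamma$ over $X$. Thus $U(\beta_t)=X$ and $\beta_t$ is unanimous. By the hypothesis and (S1), $\beta_t$ is not spoiled. Now apply Claim 1(ii). □ (*Claim 3*)

**Claim 4.** On $T$, the learner $\mathbf N$ converges to an index for $L$.

*Proof of Claim.* It converges by Lemma 3(b). If $X$ is finite, the limit is correct by Lemma 3(c) and Claim 3. If $X$ is infinite, then by Lemma 3(d) the sequence $\beta_\infty$ is not exposed, and hence not spoiled. So $H(\beta_\infty)=V(\beta_\infty)=L$. □ (*Claim 4*)

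**Claim 5.** If $H(\beta_t)=L$, then $H(\beta_u)=L$ for all $u\ge t$.

*Proof of Claim.* Suppose that $H(\beta_t)=L$, so that Claim 2 applies. Let $u\ge t$. Since $R(\beta_u)\subseteq R(\beta_t)$,

$$X\cap R(\beta_u)=\emptyset.\tag{4}$$

CASE $X$ is finite. Then (4) and Claim 3 give $H(\beta_u)=L$.

CASE $X$ is infinite and $\beta_t$ is not exposed. By (3), no element of $X\subseteq U(\beta_t)$ is a trigger for $\beta_t$. Hence $\beta_u=\beta_t$.

CASE $X$ is infinite and $\beta_t$ is exposed. Since $\beta_t$ is not spoiled, $V(\beta_t)$ includes no member of $\mathcal S$. Neither does its subset $L$. By (S2), $L$ is infinite, which rules out Claim 1(iii). So $\beta_t$ is unanimous and $V(\beta_t)=L$.

Now $\beta_u$ extends $\beta_t$ by a sequence over $X=U(\beta_t)$. Hence $V(\beta_u)=L$, $U(\beta_u)=X$, and $\beta_u$ is unanimous as well. It is not spoiled, by (4) and because $L$ includes no member of $\mathcal S$. By Claim 1(ii), $H(\beta_u)=L$. □ (*Claim 5*)

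By Claims 4 and 5, $\mathcal L\in\mathbf{NUIt}[\Theta]$. □ (*Theorem 1*)

**Corollary 1** For every tame $\Theta$, $\mathbf{It}[\Theta]=\mathbf{NUIt}[\Theta]$. In particular:

(a) $\mathbf{It}=\mathbf{NUIt}$ [CM08] and $\mathbf{Ex}=\mathbf{NUEx}$ [BCM+08].

(b) U-shapes are unnecessary in iterative learning with an unbounded counter.

(c) U-shapes are unnecessary in infinitely many pairwise incomparable models strictly between $\mathbf{It}$ and $\mathbf{Ex}$.

*Proof.* Combine Theorem 1(a) with Propositions 1–3. □ (*Corollary 1*)

Several familiar strengthenings are impossible at this level of generality. Decisiveness and caution each restrict explanatory learning [BCM+08, OSW86]. By the simulations in Proposition 1, they also restrict $\mathbf{It}[\Theta_{\rm all}]$. Forbidding syntactic changes after a correct conjecture already restricts $\mathbf{It}[\Theta_{\rm id}]$ [CK10].

## 4 Learning from Samples

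For the sample operators $\Theta_{\mathcal D}$, a stronger conclusion does hold. The evidence for a finite set can now be listed completely, so a conjecture can check a finite set before enumerating it. The look-ahead in condition (ii) below is modeled on the one in [CM08]. Putting stored data into the conjectured language is a standard device in this context; see [JKMS16].

**Theorem 2** Let $\mathcal D$ be a decidable family of finite sets that contains all singletons. Every $\mathcal L\in\mathbf{It}[\Theta_{\mathcal D}]$ is identified from $\Theta_{\mathcal D}$ by an iterative learner that is decisive, cautious, and weakly monotonic on every text for $\Theta_{\mathcal D}(L)$, for all $L\in\mathcal L$.

*Proof.* Write $\Theta=\Theta_{\mathcal D}$, and keep $\mathbf M$ and the states of Section 3. Let

$$d(\beta)=\bigcup\{D_x:x\in\mathrm{content}(\beta)\}.$$

For $\beta$ over $\Theta(\mathbb N)$ and any set $A$, the sequence $\beta$ is over $\Theta(A)$ iff $d(\beta)\subseteq A$.

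Say that $s$ *qualifies* for $\beta$ if the set $F=V^s(\beta)$ includes $d(\beta)$ and satisfies (i) or (ii).

(i) For every $x\in\Theta(F)$, the trigger test for $\beta$ halts and finds that $x$ is not a trigger.

(ii) Starting from $(\beta,\beta)$, all transitions along sequences over $\Theta(F)$ are defined, only finitely many states are reached, and each reached state $(\beta',\tau')$ has $V^s(\beta')=F$.

A canonical index for $\Theta(F)$ is computable from $F$, so both conditions are r.e. For (ii), one explores the states until the set found is closed under the transitions. Put

$$G(\beta)=d(\beta)\cup\bigcup\{V^s(\beta):s\text{ qualifies for }\beta\}.$$

The learner follows (2), and in state $(\beta,\tau)$ conjectures an index for $G(\beta)$ that codes the state. Fix $L\in\mathcal L$ and a text $T$ for $X=\Theta(L)$, and use the notation of Lemma 3.

**Claim 1.** $G(\beta_\infty)=L$.

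*Proof of Claim.* Write $\beta=\beta_\infty$. By Lemmas 1 and 3, $V(\beta)=L$. Also $d(\beta)\subseteq L$. So it suffices to show that every sufficiently large $s$ qualifies.

If $X$ is infinite, then $\beta$ is not exposed, and (3) gives (i) for every $s$.

Suppose that $X$ is finite. Then $L$ is finite, because $\mathcal D$ contains the singletons. We show that only finitely many states are reachable from $(\beta,\beta)$ along sequences over $X$.

Otherwise, König's Lemma gives an infinite sequence $S$ over $X$ in which every symbol changes the state. No symbol satisfies (T1), by Lemma 3(c). Only finitely many satisfy (T2) or (T3), since each of these raises the maximum of the first component. Thus $\mathbf M$ changes its mind infinitely often on $\beta\diamond S$. By Lemma 1(a) with $A=X$, it also does so on a text $\beta^*\diamond S$ for $X$, a contradiction.

Each of the finitely many reachable states $(\beta',\tau')$ has $V(\beta')=L$, by Lemma 1(b). So (ii) holds, with $F=L$, for all large $s$. □ (*Claim 1*)

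**Claim 2.** For every $t$, if $d(\beta_{t+1})\subseteq G(\beta_t)$, then $G(\beta_t)\subseteq G(\beta_{t+1})$.

*Proof of Claim.* Write $\beta=\beta_t$ and $\beta'=\beta_{t+1}$. We may assume that $\beta\ne\beta'$, so that $T(t)$ is a trigger for $\beta$. If no stage qualifies for $\beta$, then $G(\beta)=d(\beta)\subseteq G(\beta')$.

Otherwise, $G(\beta)$ is the union of those $F=V^s(\beta)$ for which $s$ qualifies and $d(\beta')\subseteq F$. Consider such an $s$. The sequence $\beta'$ is over $\Theta(F)$ and contains $T(t)$. So (i) fails, and (ii) holds.

The learner was in state $(\beta,\beta)$ when it adopted $\beta$, and the symbols that it has not stored since then left its state unchanged. Hence $(\beta',\beta')$ is reached from $(\beta,\beta)$ by reading the part of $\beta'$ beyond $\beta$. It follows that $V^s(\beta')=F$ and that (ii) holds for $\beta'$. Thus $s$ qualifies for $\beta'$, and $F\subseteq G(\beta')$. □ (*Claim 2*)

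By Lemma 3(b) and Claim 1, the learner identifies $L$. Put $G_t=G(\beta_t)$, and let $i<j$. Suppose that the chain

$$G_i\subseteq G_{i+1}\subseteq\dots\subseteq G_j\tag{5}$$

fails, and let $t\ge i$ be least with $G_t\not\subseteq G_{t+1}$. Then $G_i\subseteq G_t$, and Claim 2 gives $d(\beta_{t+1})\not\subseteq G_t$. Hence $d(\beta_j)\not\subseteq G_i$. This implies both $G_j\not\subseteq G_i$ and $\mathrm{content}(T[j])\not\subseteq\Theta(G_i)$.

Consequently, $\mathrm{content}(T[j])\subseteq\Theta(G_i)$ implies (5), which proves weak monotonicity. Likewise, $G_j\subseteq G_i$ implies (5), and then $G_i=\dots=G_j$. This proves caution and decisiveness. □ (*Theorem 2*)

Samples of size two already give more power than ordinary text. Consider $\mathbb N-\{0\}$ together with all finite sets containing $0$. This class is not in $\mathbf{It}$, by the argument of Proposition 3. Given samples of size at most two, a learner can conjecture $\mathbb N-\{0\}$ until $0$ appears, and afterwards the union of the samples that contain $0$.

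## 5 Evidence for Which U-Shapes Are Necessary

Tameness asks that a certain family be $\Sigma^0_1$. This section shows that $\Pi^0_1$ is not enough.

**Theorem 3** There is an enumeration operator $\Theta$ such that the family of finite sets with infinite evidence is co-r.e. and $\mathbf{It}[\Theta]\ne\mathbf{NUIt}[\Theta]$. The difference is witnessed by a class of languages with at most two elements each.

*Proof.* For each $e$, let

$$s_e=\Phi_e(0)+\varphi_e(0),\qquad t_e=s_e+\Phi_e(1),$$

where an undefined value is read as $\infty$. The relations $s_e\le i$ and $t_e\le i$ are decidable. Let $P$ be the set of numbers not divisible by $3$, and put

$$\begin{aligned}A_e&=\{3e\}\cup\{x\in P:x<3e\}\cup\{3(e+i)+1:i<t_e\},\\A'_e&=A_e\cup\{3(e+i)+2:s_e\le i<t_e\}.\end{aligned}$$

Define $\Theta(\{0\})=P$, $\Theta(\{2e+1\})=A_e$, and $\Theta(\{2e+2\})=A'_e$. For general $L$, let $\Theta(L)=\bigcup_{y\in L}\Theta(\{y\})$.

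Write $L_e=\{2e+1,2e+2\}$. A finite set has infinite evidence iff it contains $0$ or meets some $L_e$ with $t_e=\infty$. This condition is co-r.e. Let

$$\mathcal L=\{\{0\}\}\cup\{L_e:e\in\mathbb N\}\cup\{\{2e+1\}:s_e<\infty=t_e\}.$$

**Claim 1.** $\mathcal L\in\mathbf{It}[\Theta]$.

*Proof of Claim.* Conjecture $\{0\}$ until some $3e$ appears. Then remember $e$ and enter phase 0. In phase 0, a datum $3(e+i)+1$ with $i\ge s_e$ leads to phase 1. In phase 0 or 1, a datum $3(e+i)+2$ with $i\geq0$ leads to phase 2. All other data are ignored.

In phases 0 and 2, conjecture $L_e$. In phase 1, conjecture the r.e. set that equals $L_e$ if $t_e<\infty$, and equals $\{2e+1\}$ otherwise.

If $s_e=\infty$, the learner stays in phase 0. If $t_e<\infty$, all three phases conjecture $L_e$. If $s_e<\infty=t_e$, the learner ends in phase 1 on texts for $A_e$, and in phase 2 on texts for $A'_e$. It is correct in each case, and also on texts for $P$. □ (*Claim 1*)

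**Claim 2.** $\mathcal L\notin\mathbf{NUIt}[\Theta]$.

*Proof of Claim.* Let the iterative learner $\mathbf N$ identify every member of $\mathcal L$ from $\Theta$. Let $\sigma_0$ be a locking sequence for $\mathbf N$ over $P=\Theta(\{0\})$. Let $T_e$ consist of $\sigma_0$, then the elements of $P$ below $3e$ in increasing order, and then

$$3e,\ \#,\ 3e+1,\ \#,\ 3e+4,\ \#,\ 3e+7,\ \dots$$

The Recursion Theorem provides arbitrarily large fixed points. So there is an $e$ with $3e>\max\sigma_0$ that behaves as follows.

- $\varphi_e(0)$ searches, by dovetailing, for a prefix $\sigma$ of $T_e$ that contains $3e$ and satisfies $\mathbf N(\sigma\diamond\#)=\mathbf N(\sigma)=p\in\mathbb N$ and $L_e\subseteq W_p$. If it finds one, it outputs $|\sigma|$.
- $\varphi_e(1)$ performs the same search, and then halts iff $W_p\not\subseteq L_e$.

If $t_e=\infty$, then $T_e$ is a text for $A_e$.

CASE $s_e=\infty$. Then $T_e$ is a text for $A_e=A'_e=\Theta(L_e)$ with infinitely many pauses. On it, $\mathbf N$ converges to an index for $L_e$. So the search succeeds, a contradiction.

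CASE $t_e<\infty$. Then $\sigma$ and $p$ are found, and $W_p\neq L_e$. Since $|\sigma|\le t_e$, the sequence $\sigma$ is over the finite set $A'_e$. Insert all elements of $A'_e\cap P$ into $\sigma$ directly after $\sigma_0$, and append $\#^\infty$. The result is a text for $\Theta(L_e)$ on which $\mathbf N$ converges to $p$, a contradiction.

CASE $s_e<\infty=t_e$. Then $W_p=L_e$, and $T_e$ is a text for the evidence of $\{2e+1\}\in\mathcal L$. So $\mathbf N$ conjectures $\{2e+1\}$ on some prefix $\tau\supseteq\sigma$ of $T_e$. Extend $\tau$ to a text for $A'_e=\Theta(L_e)$. On that text $\mathbf N$ conjectures $L_e$, later $\{2e+1\}$, and finally $L_e$ again. This is a U-shape. □ (*Claim 2*)

□ (*Theorem 3*)

In this example, the class of evidence sets $\{\Theta(L):L\in\mathcal L\}$ belongs to $\mathbf{It}$, since one can apply $\Theta$ to each conjecture. It therefore belongs to $\mathbf{NUIt}$. So removing U-shapes from conjectures about the evidence does not, in general, allow them to be removed from conjectures about the language.

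Theorems 1 and 3 determine which levels of the arithmetical hierarchy suffice in the definition of tameness. They do not classify the individual operators.

**Problem 1** For exactly which enumeration operators $\Theta$ is $\mathbf{It}[\Theta]=\mathbf{NUIt}[\Theta]$?
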